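# THE EXACT COST OF LINEAR ESTIMATION UNDER BOUNDED DATA UNCERTAINTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max estimate of Chandrasekaran, Golub, Gu, and Sayed is a regularized least-squares solution whose parameter must be recomputed for every observation vector $b$. We determine by what factor the worst-case residual grows if the estimate is required to be linear in $b$. Let the columns of the coefficient matrix form $K$ blocks, each with its own spectral-norm uncertainty bound. Over full-rank matrices of all sizes, the supremum of the best achievable factor is $2/\sqrt3$ for $K=1$, $3/\sqrt5$ for $K=2$, and $(1+\sqrt{K+1})/2$ for every $K\ge3$. Explicit estimators meet these bounds. For $K=1$, the bound is met by the real part of a ridge estimate with a fixed complex parameter, and it cannot in general be met with a nonnegative real parameter. If the best of $p$ precomputed linear estimators may be selected after seeing $b$, the corresponding factor $\Lambda$ satisfies $\Lambda^2-1\asymp 1/((2p)^{2/K}-1)$, with absolute constants.

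**Key words.** Min-max estimation, ridge regression, linear estimators, secular equation, projection constants, sums of projectors.

**AMS subject classifications.** 15A60, 46B20, 65F20, 65F22, 93E24

## 1. Introduction.

The least-squares estimate is a linear function of the observations. One matrix, computed in advance, serves every right-hand side, and the mean and covariance of the estimate follow at once from those of the data.

This property is lost when uncertainty in the coefficient matrix is treated by a min-max criterion. Chandrasekaran, Golub, Gu, and Sayed [4], and independently El Ghaoui and Lebret [6], minimized the largest residual that a perturbation of $A$ with spectral norm at most $\eta$ can produce. Apart from boundary cases, the solution is $(A^TA+\alpha I)^{-1}A^Tb$, where $\alpha$ is the root of a secular equation that depends on $b$. Separate bounds on several column blocks lead to several such parameters [11], and a bound on each column leads to a form of the Lasso [15].

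We ask how far the solution of [4] can be improved toward a formula with no $b$-dependent parameter. For a single bound $\eta$, we show that
$$
\hat x=\operatorname{Re}\left(A^TA+\frac{1+2\sqrt2\,\mathrm i}{3}\,\eta^2I\right)^{-1}A^Tb \tag{1.1}
$$
always has a worst-case residual within a factor $2/\sqrt3\approx1.155$ of the optimum. A family of $3\times2$ matrices shows that no linear estimator can guarantee a smaller factor, however it depends on $A$. We find the exact constant for every number $K$ of blocks. We also determine, up to absolute constants, how the loss decreases when the secular equations are replaced by a table of $p$ linear estimators.

The closest earlier results come from Banach space theory. For $K=1$, the optimal cost is the Peetre functional of a pair of Hilbert spaces [2]. The customary comparison with its quadratic version gives a linear estimator with factor $\sqrt2$. The number $2/\sqrt3$ appears in work of Ameur and Cwikel [1] as the value of a different quantity, the divisibility constant of certain special Hilbert couples.

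For general $K$, our constant turns out to be the supremum of the relative projection constants of subspaces of an $\ell_\infty$-sum of $N=K+1$ Euclidean spaces. The upper bound $(1+\sqrt N)/2$ follows from an argument of Sobczyk [12]. When all summands are one-dimensional, König, Lewis, and Lin [8] bounded the projection constant of a subspace of dimension $\nu N$ by
$$
\nu+\sqrt{(N-1)\nu(1-\nu)}\,. \tag{1.2}
$$
Equality is possible exactly when a corresponding equiangular tight frame exists (see [5, Theorem 1.2]). Expression (1.2) reaches $(1+\sqrt N)/2$ only at $\nu=(1+1/\sqrt N)/2$. The scalar theory therefore settles our question for certain perfect squares $N$, such as $N=4$, and cannot reach this value for any nonsquare $N$.

We show that blocks of higher dimension remove this restriction for every $N\ge4$. For $N=2,3$ the bound $(1+\sqrt N)/2$ is not sharp, and we construct oblique projectors that give the true constants. To our knowledge these statements, formula (1.1), and the result on tables are new. The solution for one estimator is collected in Sec. 3.4, and tables are treated in Sec. 4.

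## 2. Problem Formulation.

Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm, and $N=K+1$. Let $A=[A_1\ \cdots\ A_K]\in\mathbf R^{m\times n}$ have full column rank, and partition $x$ conformally. The perturbations satisfy $\|\delta A_k\|\le\eta_k$ and $\|\delta b\|\le\eta_b$, where each $\eta_k>0$. The problem of [4] is the case $K=1$.

The largest value of $\|(A+\delta A)x-(b+\delta b)\|$ is $\mathcal L(x;b)+\eta_b$, where
$$
\mathcal L(x;b)=\|Ax-b\|+\sum_{k=1}^K\eta_k\|x_k\|. \tag{2.1}
$$
As in [4], the triangle inequality gives this bound, and rank-one perturbations aligned with $Ax-b$ attain it. Write $\mathcal L^*(b)=\min_x\mathcal L(x;b)$.

**PROBLEM 1.** *For $p\ge1$, let*
$$
\lambda_p(A,\eta)=\inf_{X_1,\dots,X_p\in\mathbf R^{n\times m}}\ \sup_{b\ne0}\ \min_{1\le \ell\le p}\frac{\mathcal L(X_\ell b;b)}{\mathcal L^*(b)}. \tag{2.2}
$$
*Determine the supremum $\Lambda(K,p)$ of $\lambda_p(A,\eta)$ over all dimensions, all $A$ of full column rank with $K$ blocks, and all positive bounds $\eta_k$.*

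The matrices $X_\ell$ may depend on $A$ and $\eta$ in any way. We say that an estimator $X$ *has factor* $c$ if $\mathcal L(Xb;b)\le c\,\mathcal L^*(b)$ for all $b$.

Adding $\eta_b$ to the numerator and denominator in (2.2) would not change the supremum. It cannot increase the ratio, and its effect disappears when $b$ is scaled up.

### 2.1. A Geometric Example.

Take $K=1$ and $\eta=1$. The set $\{b:\mathcal L^*(b)\le1\}$ contains the unit ball, on which the estimate $x=0$ costs at most one. It also contains the ellipsoid $\{Ax:\|x\|\le1\}$, on which the exact solution costs at most one. A linear estimator must compromise between these two responses where the two sets meet.

To measure the compromise, let
$$
A=\begin{bmatrix}1&0\\0&\sigma\\0&0\end{bmatrix},\qquad
g(\tau)=\tau+\sqrt{\left(\tfrac1{\sqrt3}-\tau\right)^2+\tfrac23}\,,
$$
with $\sigma>0$. The function $g$ is nondecreasing, and $g(1/(2\sqrt3))=2/\sqrt3$. Let $f^T$ be the first row of an arbitrary estimator $X$.

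If $f_1\ge1/2$, take $b=(1/\sqrt3,\,0,\,\pm\sqrt{2/3})^T$, with the sign chosen so that $f^Tb\ge1/(2\sqrt3)$. Then $\mathcal L^*(b)\le1$, whereas $\mathcal L(Xb;b)\ge g(f^Tb)\ge2/\sqrt3$.

If $f_1<1/2$, take $b=Ax^o$ with $x^o=(1/\sqrt3,\,\pm\sqrt{2/3})^T$. For one of the signs, $Xb=x^o-(\tau,y)^T$ with $\tau\ge1/(2\sqrt3)$. Again $\mathcal L^*(b)\le1$, whereas
$$
\mathcal L(Xb;b)\ge\max\{\sigma|y|,\ g(\tau)-|y|\}\ge\frac2{\sqrt3}-\frac2\sigma .
$$
Letting $\sigma\to\infty$ gives $\Lambda(1,1)\ge2/\sqrt3$.

## 3. Reducing the Estimation Problem to a Projection Problem.

It is convenient to treat the residual as one more block. By a *system* we mean a matrix $M=[M_0\ \cdots\ M_K]$ of full row rank. For a conformally partitioned vector $z$, set
$$
\|z\|_+=\sum_{i=0}^K\|z_i\| .
$$
Call $P$ *admissible* if $MP=M$ and $P$ vanishes on $\ker M$. Equivalently, $P=YM$ for a right inverse $Y$ of $M$. Define
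$$
\lambda_p(M)=\inf_{P_1,\dots,P_p\ \text{admissible}}\ \sup_{h\ne0}\ \min_\ell\frac{\|P_\ell h\|_+}{\|h\|_+}. \tag{3.1}
$$

**LEMMA 3.1.** *$\Lambda(K,p)$ is the supremum of $\lambda_p(M)$ over all systems with $K+1$ blocks.*

*Proof.* Given $(A,\eta)$, take $M=[I\ \ A_1/\eta_1\ \cdots\ A_K/\eta_K]$. The solutions of $Mz=b$ are the vectors
$$
z=(b,0,\dots,0)+Bx,\qquad Bx=(-Ax,\ \eta_1x_1,\dots,\eta_Kx_K), \tag{3.2}
$$
and $\|z\|_+=\mathcal L(x;b)$. Linear estimators thus correspond to right inverses of $M$, and $\mathcal L^*(b)=\min\{\|h\|_+:Mh=b\}$. Hence $\lambda_p(A,\eta)=\lambda_p(M)$.

Conversely, let $M$ be any system and let $\delta>0$. Put
$$
W=(M_0M_0^T+\delta^2I)^{1/2},\qquad
A=\begin{bmatrix}W^{-1}[M_1\ \cdots\ M_K]\\ \delta I\end{bmatrix},\qquad
b(v)=\begin{bmatrix}W^{-1}v\\0\end{bmatrix},
$$
and $\eta_k=1$. Then $A$ has full column rank, $\|W^{-1}M_0\|\le1$, and $\|\delta W^{-1}\|\le1$. The choice $x=(h_1,\dots,h_K)$ shows that
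$$
\mathcal L^*(b(Mh))\le(1+\delta)\|h\|_+ .
$$
For arbitrary $v$ and $x$, define
$$
r=W^{-1}\Big(v-\sum_{k\ge1}M_kx_k\Big),\qquad
z=(M_0^TW^{-1}r,\ x_1,\dots,x_K)+\delta^2M^\dagger W^{-1}r .
$$
Then $Mz=v$ and $\|z\|_+\le(1+c\delta)\mathcal L(x;b(v))$, where $c=\sqrt N\|M^\dagger\|$. If $x=Xb(v)$, the map $v\mapsto z$ is a linear right inverse of $M$. Therefore
$$
\lambda_p(M)\le(1+c\delta)(1+\delta)\lambda_p(A,\eta),
$$
and we let $\delta\to0$. □

For the rest of this section $p=1$. By the triangle inequality, a bound $\|Ph\|_+\le c\|h\|_+$ need only be checked for vectors $h$ supported on a single block.

### 3.1. Two Linear Estimators.

Fix $(A,\eta)$, with $M$ and $B$ as in (3.2). Let $C_0=A^TA$. For $k\ge1$, let $C_k$ be the $n\times n$ diagonal matrix with entries $\eta_k^2$ on block $k$ and zero elsewhere. Put
$$
C=\sum_{i=0}^KC_i=B^TB,\qquad U=BC^{-1/2}.
$$
The columns of $U$ are an orthonormal basis of $\ker M$. Its row blocks $U_i$ satisfy
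$$
Q_i:=U_i^TU_i=C^{-1/2}C_iC^{-1/2},\qquad\sum_{i=0}^KQ_i=I .
$$

The first estimator comes from the orthogonal projector, and the argument is that of [12].

**LEMMA 3.2.** *The estimator $X=C^{-1}A^T$ has factor $(1+\sqrt N)/2$.*

*Proof.* It corresponds to $P=I-UU^T$. The matrix $J=2P-I$ is orthogonal. For $h$ supported on one block,
$$
2\|Ph\|_+\le\|h\|_++\|Jh\|_+\le(1+\sqrt N)\|h\|.\qquad\square
$$

For $K\le2$, an oblique projector gives a smaller factor.

**LEMMA 3.3.** *Let $T_i=(2K+1)C-(K+1)C_i$. The estimator*
$$
X=\Big(\sum_{i=0}^KT_i^{-1}C_i\Big)^{-1}T_0^{-1}A^T \tag{3.3}
$$
*is well defined and has factor $(K+1)/\sqrt{2K+1}$.*

*Proof.* Define
$$
\gamma=\frac{2K+1}{K},\qquad R_i=Q_i+\gamma\sum_{j\ne i}Q_j=\gamma I-(\gamma-1)Q_i,\qquad G=2\sum_{i=0}^KR_i^{-1}Q_i .
$$
We have $I\preceq R_i\preceq\gamma I$. Since $R_i$ commutes with $Q_i$, the matrix $G$ is symmetric and $G\preceq2I$.

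We first bound $S=G-I$ from below. Let
$$
D_i=I-\tfrac12R_i=\frac{NQ_i-I}{2K},\qquad\text{so that}\qquad\sum_iD_i=0 .
$$
Then
$$
2NR_i^{-1}Q_i=(I-D_i)^{-1}(I+2KD_i)=I+(2K+1)D_i+(2K+1)D_i^2(I-D_i)^{-1}.
$$
Sum over $i$ and use $(I-D_i)^{-1}\succeq(2/\gamma)I$. This gives $S\succeq(2K/N)\sum_jD_j^2$. Since $2K\ge N$,
$$
D_i^2\preceq S\preceq I\qquad\text{for every }i .
$$
In particular, $G$ is invertible. Moreover, for every $y$, both $\|D_iy\|^2$ and $\|Sy\|^2$ are at most $y^TSy$. Although $R_i$ and $S$ need not commute, it follows that
$$
\tfrac12\,y^TR_iSy=y^TSy-(D_iy)^T(Sy)\ge0 . \tag{3.4}
$$

Now set
$$
Fz=2G^{-1}\sum_iR_i^{-1}U_i^Tz_i,\qquad P=I-UF .
$$
Since $FU=I$ and $MU=0$, the matrix $P$ is admissible. Let $h$ be supported on block $i$, and put $y=Fh$. Then $2U_i^Th_i=R_iGy$, and (3.4) gives
$$
\begin{aligned}
\|(Ph)_i\|^2+\gamma\sum_{j\ne i}\|(Ph)_j\|^2
&=\|h_i-U_iy\|^2+\gamma\sum_{j\ne i}\|U_jy\|^2\\
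&=\|h\|^2-y^TR_iGy+y^TR_iy\\
&\le\|h\|^2 .
\end{aligned}
$$
By the Cauchy–Schwarz inequality,
$$
\|Ph\|_+\le\sqrt{1+K/\gamma}\;\|h\|=\frac{K+1}{\sqrt{2K+1}}\,\|h\| .
$$

By (3.2), the estimate that corresponds to $P$ is $-C^{-1/2}F(b,0,\dots,0)$. Formula (3.3) follows on substituting
$$
KR_i=C^{-1/2}T_iC^{-1/2},\quad G=2KC^{1/2}\Big(\sum_iT_i^{-1}C_i\Big)C^{-1/2},\quad U_0^Tb=-C^{-1/2}A^Tb.\qquad\square
$$

For $K=1$ we have $T_0=C_0+3\eta^2I$ and $T_1=3C_0+\eta^2I$, so that
$$
X=\left(3C_0^2+2\eta^2C_0+3\eta^4I\right)^{-1}\left(3C_0+\eta^2I\right)A^T .
$$
This is (1.1), because for real $t$,
$$
\operatorname{Re}\frac1{t+(1+2\sqrt2\,\mathrm i)/3}=\frac{3t+1}{3t^2+2t+3}.
$$

### 3.2. Lower Bounds for One and Two Blocks.

The next argument extends the example of Sec. 2.1.

**LEMMA 3.4.** *If $K\le2$, then $\Lambda(K,1)\ge(K+1)/\sqrt{2K+1}$.*

*Proof.* Let every block have dimension two. Let $u$ be the vector all of whose blocks equal $(1,0)^T$, and choose a system whose kernel is spanned by $u$. An admissible matrix has the form $P=I-uf^T$ with $f^Tu=1$. Some block $f_i$ therefore has first entry at least $1/N$.

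Put $\omega=K^2/(2K+1)$, which is less than one because $K\le2$. Let $h$ be supported on block $i$, with $h_i=(\sqrt\omega,\ \pm\sqrt{1-\omega})^T$. Choose the sign so that $\tau=f^Th\ge\sqrt\omega/N$. Then $\|h\|_+=1$ and
$$
\|Ph\|_+=\sqrt{(\sqrt\omega-\tau)^2+1-\omega}+K\tau .
$$
The right-hand side is nondecreasing in $\tau$. At $\tau=\sqrt\omega/N$ it equals
$$
\frac{\sqrt{2K+1}}{N}+\frac{K^2}{N\sqrt{2K+1}}=\frac N{\sqrt{2K+1}}.\qquad\square
$$

Ordinary ridge regression does not achieve this constant, even with a parameter tuned to $A$.

**LEMMA 3.5.** *Let $K=1$, $\eta=1$, and $A=\operatorname{diag}(\sqrt2+1,\sqrt2-1)$. For no $\alpha\ge0$ does $(A^TA+\alpha I)^{-1}A^T$ have a factor smaller than $(1+\sqrt2)/2$.*

*Proof.* Let $b$ be the coordinate vector belonging to the singular value $s$. Then $\mathcal L^*(b)=\min\{1,1/s\}$, and the ridge estimate costs $(\alpha+s)/(\alpha+s^2)$. The ratio of this cost to $\mathcal L^*(b)$ decreases in $\alpha$ for $s=\sqrt2-1$ and increases for $s=\sqrt2+1$. At $\alpha=1$, both ratios equal $(1+\sqrt2)/2$. □

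### 3.3. Lower Bounds for Three or More Blocks.

Let $\mathcal S_N$ be the set of numbers $\beta>1$ for which $\beta I$ is a sum of $N$ orthogonal projectors on some $\mathbf R^r$, $r\ge1$. Zero projectors are allowed. The next lemma is a block version of the trace argument behind the equality case of (1.2). In this version equiangularity is not required, since a symmetrization takes its place.

**LEMMA 3.6.** *Let $\beta\in\mathcal S_N$ and $\nu=1-1/\beta$. Then*
$$
\Lambda(K,1)\ge\nu+\sqrt{K\nu(1-\nu)}\,. \tag{3.5}
$$
*In addition, $N-1/\nu$ belongs to $\mathcal S_N$ if it exceeds one.*

*Proof.* Let $\sum_iE_i=\beta I$, with orthogonal projectors $E_0,\dots,E_K$. Replace $E_i$ by $\bigoplus_\pi E_{\pi(i)}$, where $\pi$ runs over all permutations of the indices. The sum is still $\beta I$. Now all $E_i$ have the same rank $d\ge1$, and $\operatorname{tr}(E_iE_j)$ is the same for all $i\ne j$.

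Write $E_i=V_iV_i^T$ with $V_i^TV_i=I_d$, and put $V=[V_0\ \cdots\ V_K]$. Since $VV^T=\beta I$, the matrix
$$
\Pi=I-\beta^{-1}V^TV
$$
is an orthogonal projector. Its diagonal blocks are $\nu I_d$, and its off-diagonal blocks have a common Frobenius norm. From $\sum_j\|\Pi_{ji}\|_F^2=\operatorname{tr}\Pi_{ii}=\nu d$ we obtain
$$
\|\Pi_{ji}\|_F=\mu\sqrt d\quad(j\ne i),\qquad\mu=\sqrt{\nu(1-\nu)/K}.
$$

Factor $\Pi=M^TM$ with $MM^T=I$. Then $M_i^TM_i=\nu I$. The matrices $I-M_iM_i^T/\nu$ are therefore orthogonal projectors with sum $(N-1/\nu)I$. This proves the second assertion.

For the first, consider the system $H\mapsto MH$ on $\mathbf R^{Nd\times d}$. Its blocks are the $N$ row blocks of $H$, each with the Frobenius norm. Let $\mathcal P$ be admissible for this system, with $\|\mathcal P(H)\|_+\le c\|H\|_+$ for all $H$.

Average the maps $H\mapsto\mathcal P(HO)O^T$ over all $d\times d$ signed permutation matrices $O$. The average is admissible and satisfies the same bound. It commutes with sign changes of the columns, so it acts on each column separately. It also commutes with permutations of the columns, so it has the form $H\mapsto PH$.

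Admissibility gives $\Pi P=\Pi$ and $P\Pi=P$. Hence
$$
\operatorname{tr}P=\operatorname{tr}(\Pi P)=\operatorname{tr}\Pi=\nu Nd .
$$
Taking for $H$ the $i$th block column of the identity gives $\sum_j\|P_{ji}\|_F\le c\sqrt d$.

Every block of the symmetric matrix $T=I+(\Pi-\nu I)/\mu$ has Frobenius norm $\sqrt d$. Consequently,
$$
cNd\ \ge\ \sqrt d\sum_{i,j}\|P_{ji}\|_F\ \ge\ \operatorname{tr}(TP)=\nu Nd\Big(1+\frac{1-\nu}\mu\Big)=Nd\,(\nu+K\mu).
$$
Lemma 3.1 now yields (3.5). □

The right-hand side of (3.5) equals $(1+\sqrt N)/2$ when $\nu=(1+1/\sqrt N)/2$, that is, when $\beta$ equals
$$
\beta_N=\frac{2\sqrt N}{\sqrt N-1}.
$$
Scalar sums of projectors on Hilbert space were classified by Kruglyak, Rabanovich, and Samoilenko [9]. We need real matrices of finite size, so we give a direct proof of the required fact. It uses the constructions of [9] and [3].

**LEMMA 3.7.** *For every $N\ge4$, the number $\beta_N$ lies in the closure of $\mathcal S_N$.*

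*Proof.* For $N=4$ we have $\beta_4=4$, and four identity matrices suffice.

For $N=5$, start from $4\in\mathcal S_5$. By Lemma 3.6, the iterates of
$$
\beta\mapsto5-\frac{\beta}{\beta-1}=4-\frac1{\beta-1}
$$
remain in $\mathcal S_5$ as long as they exceed one. This map is increasing for $\beta>1$, sends $4$ to $11/3$, and has fixed points $(5\pm\sqrt5)/2$. The iterates therefore decrease to $(5+\sqrt5)/2$, which is exactly $\beta_5$.

For $N\ge6$ we have $2<\beta_N<4$. It suffices to show that every rational $\beta\in[2,4]$ belongs to $\mathcal S_6$. Choose an even $r\ge4$ such that $r\beta$ is an integer. With indices modulo $r$, put
$$
\xi_k=k\beta-\lfloor k\beta\rfloor,\qquad u_k^\pm=\sqrt{\xi_k/2}\;e_k\pm\sqrt{1-\xi_k/2}\;e_{k+1}\in\mathbf R^r .
$$
For a fixed sign and a fixed parity of $k$, these unit vectors have disjoint supports. The sum of their outer products is thus an orthogonal projector.

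The four projectors so obtained add up to the diagonal matrix with entries $2+\xi_k-\xi_{k-1}$. Subtracting it from $\beta I$ leaves the diagonal entries
$$
\lfloor k\beta\rfloor-\lfloor(k-1)\beta\rfloor-2\in\{0,1,2\}.
$$
This remainder is a sum of two diagonal projectors. □

### 3.4. Statement of the Sharp Constants.

Lemmas 3.2 and 3.3 supply the upper bounds in the following theorem. Lemmas 3.4–3.7, together with the continuity of (3.5) in $\beta$, supply the lower bounds.

**THEOREM 3.8.** *For matrices of full column rank with $K$ separately bounded column blocks, the constant $\Lambda(K,1)$ of Problem 1 is as follows.*

*First case: $K=1$.*

1. *$\Lambda(1,1)=2/\sqrt3$.*
2. *The estimator (1.1) has this factor for every $A$ and every $\eta>0$.*
3. *Among ridge estimators with a real parameter $\alpha=\alpha(A,\eta)\ge0$, the best factor valid for all $A$ is $(1+\sqrt2)/2$. It is achieved by $\alpha=\eta^2$.*

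*Second case: $K=2$.*

1. *$\Lambda(2,1)=3/\sqrt5$.*
2. *The estimator (3.3) has this factor for every $A$ and all positive bounds.*

*Third case: $K\ge3$.*

1. *$\Lambda(K,1)=(1+\sqrt{K+1})/2$.*
2. *The estimator $\big(A^TA+\operatorname{diag}(\eta_1^2I,\dots,\eta_K^2I)\big)^{-1}A^T$ has this factor for every $A$ and all positive bounds.*

*Remark 1.* A matrix $P$ is admissible exactly when $P^T$ is a projector onto the row space of $M$. The norm dual to $\|\cdot\|_+$ is $\max_i\|z_i\|$. By Lemma 3.1, the theorem therefore gives, for every $N\ge2$, the supremum of the relative projection constants of subspaces of an $\ell_\infty$-sum of $N$ finite-dimensional Euclidean spaces.

*Remark 2.* With $\eta_b=0$, the lower bounds extend to nonlinear estimators that are differentiable at $b=0$. Such an estimator with factor $c$ must vanish at zero, and by homogeneity of $\mathcal L$ its derivative there also has factor $c$.

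*Remark 3.* The upper bounds persist if $A$ has additional columns that are known exactly. Those columns are removed by the QR reduction of [4, Sec. 4], and both the reduction and the back substitution are linear.

## 4. Tables of Linear Estimators.

We now allow $p$ estimators, the best of which is selected for each $b$. We prove one upper bound and two lower bounds. Write
$$
\Delta_s=\Big\{a\in\mathbf R^s:\ a_i\ge0,\ \sum_ia_i=1\Big\}.
$$

The upper bound rests on a covering of $\Delta_s$ obtained by rounding square roots. This device is familiar from divergence coverings of the simplex (see [13]).

**LEMMA 4.1.** *For every integer $s\ge1$ and real $\rho\ge1$, there is a set of at most $(17\rho)^{s-1}$ positive vectors $\theta\in\Delta_s$ such that each $a\in\Delta_s$ satisfies $\sum_ia_i^2/\theta_i\le1+16/\rho^2$ for one of them.*

*Proof.* The case $s=1$ is trivial, so let $s\ge2$. Given $a$, put
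$$
u_i=\rho\sqrt{sa_i},\qquad v_i=\lfloor u_i\rfloor+1,\qquad\theta_i=v_i^2/\|v\|^2 .
$$
Then $\|u\|=\rho\sqrt s$, $\|v\|\le2\rho\sqrt s$, and $|u_i^2-v_i^2|\le2v_i$.

The quantity $\sum_ia_i^2/\theta_i-1$ is the variance of $a_i/\theta_i$ under the weights $\theta_i$. It is at most the mean square deviation from any constant. Using the constant $\|v\|^2/\|u\|^2$ gives
$$
\sum_i\frac{a_i^2}{\theta_i}-1\le\frac{\|v\|^2}{\|u\|^4}\sum_i\frac{(u_i^2-v_i^2)^2}{v_i^2}\le\frac{4s\|v\|^2}{\|u\|^4}\le\frac{16}{\rho^2}.
$$

It remains to count the vectors $v$. Each has positive integer entries and satisfies $\|v-\mathbf 1\|\le\rho\sqrt s<\|v\|$. No two of them can therefore differ by a nonzero multiple of $\mathbf 1$. Thus $v$ is determined by $w=v-(\min_iv_i)\mathbf 1$.

The vector $w$ has nonnegative integer entries, one of which is zero, and $\sum_iw_i\le\sum_iu_i\le\rho s$. The number of possibilities is at most
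$$
s\binom{\lfloor\rho s\rfloor+s-1}{s-1}\le\big(2e(2\rho+1)\big)^{s-1}\le(17\rho)^{s-1}.\qquad\square
$$

**LEMMA 4.2.** *If $s$ is an integer with $1\le s\le N$, $\rho\ge1$, and $p\ge(17\rho)^{s-1}$, then*
$$
\Lambda(K,p)^2\le\lceil N/s\rceil\,(1+16/\rho^2).
$$

*Proof.* Divide the $N$ blocks into $s$ groups of size at most $\lceil N/s\rceil$, and let $g(i)$ be the group of block $i$. For each $\theta$ from Lemma 4.1, let $z^\theta$ minimize
$$
\Phi_\theta(z)=\sum_i\|z_i\|^2/\theta_{g(i)}
$$
over the vectors (3.2). This is a regularized least-squares estimate, and it is linear in $b$.

Let $z^*$ minimize $\|z\|_+$ for a given $b\ne0$. Let $a_j$ be the fraction of $\|z^*\|_+$ contributed by group $j$. By the Cauchy–Schwarz inequality and the minimality of $z^\theta$,
$$
\|z^\theta\|_+^2\le\lceil N/s\rceil\,\Phi_\theta(z^\theta)\le\lceil N/s\rceil\,\Phi_\theta(z^*)\le\lceil N/s\rceil\,\|z^*\|_+^2\sum_j\frac{a_j^2}{\theta_j}.
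$$
Now apply Lemma 4.1. □

The first lower bound shows that an accurate table must encode a covering of the simplex, whatever form its estimators take.

**LEMMA 4.3.** *For all $K,p\ge1$, we have $\Lambda(K,p)^2\ge1+p^{-2/K}/16$.*

*Proof.* Let $d=pN^2+1$. Take blocks $z_i=(y_i,a_i)\in\mathbf R^d\times\mathbf R$ and the system
$$
Mz=\Big(\sum_iy_i,\ a_0,\dots,a_K\Big).
$$
For right inverses $Y_1,\dots,Y_p$, block $i$ of $Y_\ell(w,a)$ has the form
$$
(F_{\ell i}w+Z_{\ell i}a,\ a_i),\qquad\text{where}\quad\sum_iF_{\ell i}=I .
$$
The matrices $Z_{\ell i}$ have $pN^2<d$ columns in total. Fix a unit vector $w$ orthogonal to all these columns, and define $t_\ell\in\mathbf R^N$ by $t_{\ell i}=w^TF_{\ell i}w$. The entries of each $t_\ell$ sum to one.

For $a\in\Delta_N$, let $h$ have blocks $(a_iw,a_i)$. Then $\|h\|_+=\sqrt2$ and $Mh=(w,a)$. Projecting onto $w$, and then using the triangle inequality in $\mathbf R^2$, gives
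$$
\begin{aligned}
\frac{\|Y_\ell Mh\|_+}{\|h\|_+}
&\ge\sum_i\sqrt{\frac{t_{\ell i}^2+a_i^2}2}
=\sum_i\sqrt{\Big(\frac{a_i+t_{\ell i}}2\Big)^2+\Big(\frac{|a_i-t_{\ell i}|}2\Big)^2}\\
&\ge\sqrt{1+\tfrac14\|a-t_\ell\|_1^2}\,.
\end{aligned} \tag{4.1}
$$

Let $2\varepsilon=\max_{a\in\Delta_N}\min_\ell\|a-t_\ell\|_1$. A vector with zero sum and $1$-norm at most two belongs to $\Delta_N-\Delta_N$. Hence $p$ translates of $\varepsilon(\Delta_N-\Delta_N)$ cover $\Delta_N$.

The Rogers–Shephard inequality [10] states that $\operatorname{vol}(D-D)\le\binom{2K}K\operatorname{vol}(D)$ for a $K$-dimensional convex body $D$. Since $\binom{2K}{K}\le4^K$, we obtain $p(4\varepsilon)^K\ge1$. Together with (4.1) and Lemma 3.1, this proves the claim. □

For small tables we use Kashin's theorem [7]: there is an absolute constant $\kappa>0$ such that, for every $N\ge2$, some subspace $\mathcal Z\subset\mathbf R^N$ of dimension $\lfloor N/2\rfloor$ satisfies
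$$
\|y\|_1\ge\kappa\sqrt N\,\|y\|\qquad(y\in\mathcal Z). \tag{4.2}
$$
We combine it with a bound on the distance to a union of subspaces, of the kind studied by Temlyakov [14].

**LEMMA 4.4.** *If $\ln(2p)\le N/24$, then*
$$
\Lambda(K,p)\ge\frac\kappa{34}\sqrt{\frac N{\ln(2p)}}-1 .
$$

*Proof.* Take one-dimensional blocks and a system with kernel $\mathcal Z$. Put $r=\lfloor N/2\rfloor\ge N/3$. Let $P_1,\dots,P_p$ be admissible, and let $\Pi_\ell$ be the orthogonal projector onto the orthogonal complement of the range of $P_\ell$. Its rank is $r$. Since $h-P_\ell h\in\mathcal Z$, inequality (4.2) gives
$$
\|P_\ell h\|_1\ge\kappa\sqrt N\,\|h-P_\ell h\|-\|h\|_1\ge\kappa\sqrt N\,\|\Pi_\ell h\|-\|h\|_1 . \tag{4.3}
$$

Set $q=8\ln(2p)/r\le1$. Form a random set $J$ by including each index independently with probability $q$. Let $h$ have independent standard Gaussian entries on $J$ and zeros elsewhere.

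Fix $\Pi=\Pi_\ell$. The eigenvalues of its principal submatrix $\Pi_{JJ}$ lie in $[0,1]$. On this interval, $1+x\ge2^x$ and $2^{-x/2}\le1-x/4$. Therefore
$$
\mathbf E\,e^{-\|\Pi h\|^2/2}=\mathbf E\det(I+\Pi_{JJ})^{-1/2}\le\mathbf E\,2^{-\operatorname{tr}\Pi_{JJ}/2}\le\prod_i\Big(1-\frac{q\,\Pi_{ii}}4\Big)\le e^{-qr/4}.
$$
By Markov's inequality, the event $\|\Pi h\|^2\le qr/4$ has probability at most $e^{-qr/8}=1/(2p)$. Also $\mathbf E\|h\|_1<qN$, so the event $\|h\|_1>2qN$ has probability less than $1/2$.

Some $h$ therefore satisfies $\|h\|_1\le2qN$ and $\|\Pi_\ell h\|>\sqrt{qr}/2$ for all $\ell$. For this $h$, (4.3) yields
$$
\frac{\|P_\ell h\|_1}{\|h\|_1}+1\ge\frac{\kappa r}{4\sqrt{8N\ln(2p)}}\ge\frac\kappa{34}\sqrt{\frac N{\ln(2p)}} .
$$
Lemma 3.1 completes the proof. □

These bounds match over the whole range of $K$ and $p$.

**THEOREM 4.5.** *There are absolute constants $c_1,c_2>0$ such that, for all integers $K,p\ge1$,*
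$$
\frac{c_1}{(2p)^{2/K}-1}\ \le\ \Lambda(K,p)^2-1\ \le\ \frac{c_2}{(2p)^{2/K}-1}. \tag{4.4}
$$
*The upper bound is achieved by tables of regularized least-squares estimators with one positive parameter per block.*

*Proof.* Write $\Lambda=\Lambda(K,p)$, $t=\ln(2p)/K$, and $\psi=1/(e^{2t}-1)$. We must show that $\Lambda^2-1$ is comparable to $\psi$.

If $p\ge17^K$, apply Lemma 4.2 with $s=N$ and $\rho=p^{1/K}/17$. This gives
$$
\Lambda^2-1\le68^2\,p^{-2/K}\le4\cdot68^2\,\psi .
$$
If $p<17^K$, take $\rho=1$ and $s=1+\lfloor\log_{17}p\rfloor\le K$. Then $2p\le34^s$, so
$$
\Lambda^2\le\frac{34N}{s}\le\frac{68\ln34}{t}.
$$
In this range $t\le\ln34$, and $1/t$ is at most an absolute multiple of $\psi$.

For the lower bound, let $t_0=\min\{1/24,(\kappa/136)^2\}$. If $t\ge t_0$, Lemma 4.3 gives
$$
\Lambda^2-1\ge\frac{e^{-2t}}{16}\ge\frac{1-e^{-2t_0}}{16}\,\psi .
$$
If $t<t_0$, Lemma 4.4 gives $\Lambda\ge a-1$ with $a=\kappa/(34\sqrt t)\ge4$. Since $\psi\le1/(2t)$, we obtain $\Lambda^2-1\ge a^2/2\ge(\kappa/34)^2\psi$. □

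In particular, a factor independent of $K$ requires tables of size exponential in $K$. For $0<\varepsilon\le1$, Lemmas 4.2 and 4.3 show that guaranteeing the factor $1+\varepsilon$ for all $A$ requires $p\ge(48\varepsilon)^{-K/2}$, and that $p\ge(2312/\varepsilon)^{K/2}$ suffices. For the original problem of [4], the number of linear estimators needed is thus of exact order $\varepsilon^{-1/2}$.

## 5. Conclusion.

The secular equation of [4] can be replaced by one fixed complex number at the price of a factor $2/\sqrt3$ in the worst-case residual, and no linear estimator offers a better guarantee for all matrices. With several uncertain blocks the exact price is given by Theorem 3.8. Theorem 4.5 shows how slowly it falls when a choice among linear estimators is allowed.

The following questions are not settled here.

1. Our lower bounds are suprema over all matrix sizes, and the example in Lemma 4.3 grows with $p$. The constants for prescribed block dimensions may be smaller.
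2. For $p\ge2$ we determine $\Lambda(K,p)^2-1$ only up to absolute constants. The exact value of $\Lambda(1,2)$ is the first open case.
3. The guarantees concern the worst-case residual in exact arithmetic. We have not analyzed the rounding errors in evaluating (1.1) or (3.3).
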